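\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Cost of Privately Releasing Sparse $\ell_1$ and Huber Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Privately Releasing Sparse $\ell_1$ and Huber Coefficients}
\institute{}
\maketitle

\begin{abstract}
The Huber and $\ell_1$ losses are standard tools for differentially private (DP) sparse regression with heavy-tailed responses. However, it is not known how accurately their fitted coefficients can be released when the sparsity grows. This paper determines that accuracy for Gaussian covariates, with no moment condition on the noise.
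In the first part, we give an algorithm that releases any $p\le\tilde O(\eps^2s)$ coefficients of the $s$-sparse fit with error
\[
\tilde O\Bigl(\frac{p}{n\eps}\Bigl(1+\min\Bigl\{\Bigl(\frac{s\eps^2}{p}\Bigr)^{1/6},\Bigl(\frac{s}{n\tau}\Bigr)^{1/2}\Bigr\}\Bigr)\Bigr),
\]
where $n$ is the sample size, $\tau\in[0,1]$ is the Huber parameter, and $\tau=0$ is the $\ell_1$ loss.
In the second part, we prove a matching lower bound for all $(\eps,\delta)$-DP algorithms. One coefficient of the $\ell_1$ fit therefore costs $\tilde\Theta(s^{1/6}\eps^{-2/3}/n)$, against $\tilde\Theta(1/(n\eps))$ for a Huber fit with $\tau\ge s/n$.
Finally, we find the local sensitivity of the whole fit for every $\tau$. It is $\tilde\Theta(s^{3/4}/n)$ for the $\ell_1$ loss and $\tilde\Theta(s^{1/2}/n)$ for $\tau\ge s/n$.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} limits what a published statistic reveals about any one record. Linear regression is one of its main test cases, and the price of privacy in sparse regression with light-tailed data is well studied \cite{cai}. Responses in finance and biomedicine are often heavy-tailed. This has led to private methods built on truncation or on robust losses \cite{hu,liu,chang}.

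Tian et al.\ \cite{tian} put two such losses side by side. They run private iterative hard thresholding with the Huber loss, and then with the $\ell_1$ loss, whose gradient bound involves no tuning parameter. For the second method they state an error of $\tilde O(s^{3/2}\log d/(n\eps))$, with no term of order $n^{-1/2}$. Gaussian noise meets their assumptions, so for large $n$ a bound of this form cannot describe the distance to the true parameter. It can describe the distance to a non-private robust fit, which is also their benchmark on real data. That distance is the part of the error caused by privacy alone. This suggests a question: \emph{how closely can a private algorithm reproduce the coefficients of the sparse $\ell_1$ or Huber fit, and which loss is cheaper?}

Influence functions suggest that one coefficient costs $1/(n\eps)$ for both losses. We show that this is wrong for the $\ell_1$ loss, in its dependence on both $s$ and $\eps$.

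\medskip
\noindent{\bf Our Contributions.} We treat all Huber parameters $\tau\in[0,1]$ together. Define
\begin{equation}\label{eq:omega}
\omega_\tau(j)=1+\min\bigl\{(s/j)^{1/6},\ (s/(n\tau))^{1/2}\bigr\}.
\end{equation}
\begin{enumerate}
\item We propose DP-HS, which releases $p$ fitted coefficients with error $\tilde O\bigl(\frac{p}{n\eps}\omega_\tau(p/\eps^2)\bigr)$. It replaces the fit by a nearby statistic that is locally $\frac12$-H\"older in Hamming distance. Its privacy needs no bound on covariates or responses.
\item We prove that every $(\eps,\delta)$-DP algorithm has error $\Omega\bigl(\frac{p}{n\eps}\omega_\tau(p/\eps^2)\bigr)$, even if it knows the data distribution. So the $\ell_1$ fit can be polynomially more expensive to release than the Huber fit, and a Huber parameter as small as $s/n$ removes the excess.
\item We determine, up to constants, how far the fit moves when an adversary replaces records by others with clipped covariates. It follows that isotropic Gaussian output perturbation of the $\ell_1$ fit has error $\Omega(s^{5/4}/(n\eps))$.
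\end{enumerate}

\section{Related Work}

Work on private sparse regression \cite{cai,hu,liu,tian,chang} bounds the distance to the true parameter. The recent paper of Chang et al.\ \cite{chang} does so for the Huber loss under weak moments. Such bounds contain the sampling error, and they do not identify the optimal distance to the fit.

Releasing an empirical statistic is the subject of smooth sensitivity \cite{nrs}, propose-test-release \cite{dl} and inverse sensitivity \cite{asi20}. Dwork and Lei \cite{dl} and Avella-Medina \cite{avella} apply these ideas to robust regression in fixed dimension. The closest work is by Asi, Duchi and Talwar \cite{asi25}. They efficiently release one coordinate of an M-estimator with a smooth loss, with asymptotically instance-optimal error. We allow non-smooth losses and a sparsity comparable to $n$, and we obtain matching finite-sample rates. The last step of DP-HS is the shifted inverse mechanism of Fang, Dong and Yi \cite{fdy}, in the black-box form of \cite{lrss,ss}. The smoothing step before it adapts the minimax construction behind Minty's extension theorem \cite{minty}. Our lower bound uses a variant of the max-information bound of Rogers et al.\ \cite{rrst}.

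Without privacy, El Karoui and Purdom \cite{ekp} show that resampling methods break down in high-dimensional regression. Recent papers study influence diagnostics \cite{cui} and cross-validation for quantile regression \cite{gibbs,cv} in proportional dimension. We need two-sided bounds for many records at once, uniformly in $\tau$ and with exponential tails. We obtain them from a Kac--Rice computation, a method used for empirical risks in \cite{mbb,asgari}, together with Gordon's inequality \cite{gordon,toh}.

\section{Preliminaries}

A dataset is $D=((x_i,y_i))_{i\in[n]}$ with $x_i\in\R^d$ and $y_i\in\R$. We write $d_H$ for the Hamming distance between datasets and $\|\cdot\|$ for the Euclidean norm. For $A\subseteq[n]$, the dataset $D_{-A}$ has the records in $A$ replaced by $(0,0)$. For our fits this is the same as deleting them.

\begin{definition}[Differential Privacy \cite{dmns}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\eps\Pr[\mathcal M(D')\in O]+\delta$ for all events $O$ whenever $d_H(D,D')\le1$.
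\end{definition}

\begin{definition}[Sparse Robust Fit]
For $\tau\in[0,1]$ let $\rho_\tau(r)=\max_{|u|\le1}(ur-\tau u^2/2)$. Then $\rho_0(r)=|r|$, and $\tau\rho_\tau$ is the Huber loss for $\tau>0$. The fit is
\[
\hat\beta(D)\in\arg\min_{\|\beta\|_0\le s}\ \sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta),
\]
with ties broken arbitrarily.
\end{definition}

We consider i.i.d.\ records with $y_i=x_i^\top\beta^*+\nu_i$, where $\beta^*$ is supported on a set $S$ of size $s$.

\begin{assumption}\label{as:1}
We have $x_i\sim N(0,I_d)$. The noise $\nu_i$ is independent of $x_i$ and has a density $f$ with $f\le f_1$ on $\R$ and $f\ge f_0>0$ on $[-4,4]$.
\end{assumption}

Up to the unit of the response, this is the density condition of \cite{tian}. It requires no moments, symmetry or smoothness, and it covers all Student-$t$ laws. Throughout, $c$, $C$ and their indexed versions are positive constants that depend only on $f_0$ and $f_1$. The symbol $\asymp$ hides such constants.

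\begin{assumption}\label{as:2}
For a large constant $C_0$, we have $n\ge C_0s\log(ed/s)$. If $s<d$, we also have $\min_{l\in S}|\beta_l^*|\ge C_0\sqrt{s\log(ed/s)/n}$.
\end{assumption}

The signal condition serves only to make the fit select $S$.

\section{DP Release by H\"older Smoothing}

Our algorithm computes a candidate for every way of deleting $J$ records. It then privately picks a value within the range of the candidates. The fit itself is a poor candidate. For the $\ell_1$ loss, $j$ records move it by about $(s^2j)^{1/3}/n$, which is disproportionately large when $j$ is small. We therefore smooth it up to a radius $R\gg J$. The smoothed statistic moves in proportion to $\sqrt j$.

For a dataset with $s$ columns, let $b(D)$ be its unconstrained fit. Call $D$ \emph{stable} if, for every $A$ with $|A|\le2R$, the fit $b(D_{-A})$ is unique and lies within $\Lambda$ of $b(D)$. All sets and maps below are semialgebraic, hence measurable.

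\begin{algorithm}[t]
\caption{DP Release by H\"older Smoothing (DP-HS)}\label{alg:main}
\textbf{Input}: dataset $D$, set $I\subseteq[d]$ of size $p$, parameters $s,\tau,\eps,\delta,J,R,\Lambda$.

\textbf{Output}: $\beta^{\rm priv}\in\R^I$
\begin{algorithmic}[1]
\STATE Set $\eps_0=\max\{\eps/p,\ \eps/\sqrt{8p\log(1/\delta)}\}$ and $\mathcal Y=n^{-1}\mathbb Z\cap[-2n,2n]$.
\FOR{each $A\subseteq[n]$ with $|A|=J$}
\STATE Let $\hat S$ be the lexicographically first $s$-set that supports a fit of $D_{-A}$.
\STATE Run Algorithm~\ref{alg:smooth} on the columns $\hat S$ of $D_{-A}$. Extend the result by zeros and round each entry to $\mathcal Y$. Call this $\check\beta(A)$.
\ENDFOR
\FOR{each $l\in I$}
\STATE Let ${\rm len}(v)$ be the least size of a set $W\subseteq[n]$ such that $\check\beta_l(A)\le v$ for all $J$-sets $A\supseteq W$.
\STATE Let ${\rm sc}(v)=\max\{{\rm len}(v),\ J+1-{\rm len}(v-1/n)\}$.
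\STATE Draw $\beta_l^{\rm priv}=v\in\mathcal Y$ with probability proportional to $\exp(-\eps_0\,{\rm sc}(v)/2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Smoothing Procedure}\label{alg:smooth}
\textbf{Input}: dataset $D$ with $s$ columns, parameters $\tau,R,\Lambda$.

\textbf{Output}: $\tilde b(D)\in\R^s$
\begin{algorithmic}[1]
\STATE If no stable $D'$ has $d_H(D,D')\le R$, return $0$.
\STATE Otherwise return the minimizer of
\[
\Phi_D(v)=\sup\Bigl\{\|v-b(D')\|^2-\tfrac{32\Lambda^2}{R}\,d_H(D,D'):\ D'\text{ stable},\ d_H(D,D')\le R\Bigr\}.
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dp}
For $0<\eps\le1$ and $0<\delta\le1/2$, DP-HS is $(\eps,\delta)$-DP. For $p=1$ it is $(\eps,0)$-DP.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with $\|\beta^*\|_\infty\le n$. Suppose $\eps\le1$, $n^{-10}\le\delta\le n^{-1}$ and $1\le p\le c\,\eps^2s/\log^7n$. Set $J=\lceil20\eps_0^{-1}\log n\rceil$, $R=J^2\lceil\log n\rceil$ and $\Lambda=C_1\sqrt{sR}\,\omega_\tau(R)/n$ for a large constant $C_1$. Then with probability at least $0.9$,
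\[
\|\beta^{\rm priv}-\hat\beta_I(D)\|\le C\,\frac{p\log^2n}{n\eps}\,\omega_\tau(p/\eps^2).
\]
\end{theorem}

\noindent\textbf{Remark.} For $p=1$ and $\tau=0$ the error is $\tilde O(s^{1/6}\eps^{-2/3}/n)$. If the black-box mechanism of \cite{lrss} is applied directly to the fit, the same analysis gives only $\tilde O(s^{1/6}\eps^{-5/6}/n)$. DP-HS does not run in polynomial time. Its role is to locate the optimal rate.

\section{Optimality and Local Sensitivity}

Theorem~\ref{thm:upper} charges the $\ell_1$ loss for the dimension even when a single number is released. We now show that this charge cannot be avoided.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose $\eps\le1$ and $\delta\le1/n$, and let $I\subseteq S$ have size $1\le p\le c\,\eps^2s$. Then every $(\eps,\delta)$-DP algorithm $\mathcal M$, even one that depends on $\beta^*$ and $f$, satisfies with probability at least $0.9$
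\[
\|\mathcal M(D)-\hat\beta_I(D)\|\ge c\,\frac{p}{n\eps}\,\omega_\tau(p/\eps^2).
\]
\end{theorem}

Both theorems rest on the growth of the loss around its minimizer (Lemma~\ref{lem:geo}). Informally, at distance $t/n$ with $t\le cs$, the loss grows in its flattest direction by about $t^2\min\{n\tau+t,s\}/(sn)$. There are two regimes.
\begin{itemize}
\item \textbf{Smooth regime ($t\le n\tau$).} The residuals in the quadratic zone outnumber the parameters by about $n\tau$. They provide curvature in every direction, and the growth is quadratic.
\item \textbf{Vertex regime ($t\ge n\tau$).} Those records form a nearly square, badly conditioned system. The growth is only cubic.
\end{itemize}

The same lemma controls adversarial changes. Let ${\rm LS}_j(D)$ be the supremum of $\|\hat\beta(D')-\hat\beta(D)\|$ over all $D'$ obtained by replacing at most $j$ records. The new records have $\|x\|_\infty\le K$, as after the clipping step of \cite{tian}, and arbitrary responses. Thus ${\rm LS}_1$ is the local sensitivity \cite{nrs}.

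\begin{theorem}\label{thm:ls}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose $K\ge2\sqrt{\log(nd)}$, $j\ge1$ and $h:=jK\sqrt s\le cs$. Then with probability at least $1-C/n$,
\[
{\rm LS}_j(D)\asymp\frac hn\Bigl(1+\min\Bigl\{\sqrt{\frac sh},\ \frac{s}{n\tau}\Bigr\}\Bigr).
\]
In particular, ${\rm LS}_1\asymp K^{1/2}s^{3/4}/n$ for $\tau=0$, and ${\rm LS}_1\asymp Ks^{1/2}/n$ for $\tau\ge s/n$.
\end{theorem}

\noindent\textbf{Remark.} Suppose that adding isotropic Gaussian noise of a data-dependent scale $\sigma(D)$ to the fit is $(\eps,\delta)$-DP, with $\eps\le1$ and $\delta\le\eps/10$. For a neighbor $D'$, take the half-space through $\hat\beta(D')$ that faces away from $\hat\beta(D)$. It has probability at least $1/2$ under $D'$, hence at least $e^{-\eps}(1/2-\delta)$ under $D$. This forces $\sigma(D)\ge c\,{\rm LS}_1(D)/\eps$. For the $\ell_1$ fit, the noise on $S$ then has norm $\Omega(s^{5/4}/(n\eps))$. This exceeds the sampling error $\sqrt{s/n}$ when $n\ll s^{3/2}/\eps^2$.

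\section{Conclusion}

We found the optimal error for privately releasing coefficients of sparse $\ell_1$ and Huber fits up to a factor $\log^2n$, and their local sensitivity up to constants. By both measures the $\ell_1$ fit is the most expensive of the family $\tau\in[0,1]$. These results concern the fit and do not change the minimax rate for estimating $\beta^*$. They stop near $p=\eps^2s$, where the factor $\omega_0$ becomes constant. A polynomial-time algorithm and an extension to other designs remain open.

\begin{thebibliography}{99}
\bibitem{asgari} Asgari, K., Montanari, A., Saeed, B.: Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint (2025)
\bibitem{asi20} Asi, H., Duchi, J.C.: Near instance-optimality in differential privacy. arXiv:2005.10630
\bibitem{asi25} Asi, H., Duchi, J.C., Talwar, K.: On privately estimating a single parameter. arXiv:2503.17252
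\bibitem{avella} Avella-Medina, M.: Privacy-preserving parametric inference: a case for robust statistics. JASA (2021)
\bibitem{cai} Cai, T.T., Wang, Y., Zhang, L.: The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. Ann. Statist. (2021)
\bibitem{chang} Chang, J., Yang, L., Zha, M., Zhou, W.-X.: Adapting to noise tails in private linear regression. arXiv:2603.07505
\bibitem{cui} Cui, H.: Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250
\bibitem{dg} Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms (2003)
\bibitem{dl} Dwork, C., Lei, J.: Differential privacy and robust statistics. STOC (2009)
\bibitem{dmns} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. TCC (2006)
\bibitem{drv} Dwork, C., Rothblum, G., Vadhan, S.: Boosting and differential privacy. FOCS (2010)
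\bibitem{ekp} El Karoui, N., Purdom, E.: Can we trust the bootstrap in high-dimension? arXiv:1608.00696
\bibitem{fdy} Fang, J., Dong, W., Yi, K.: Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS (2022)
\bibitem{gibbs} Gibbs, I., Cherian, J.J., Cand\`es, E.J.: Correcting the coverage bias of quantile regression. arXiv:2511.00820
\bibitem{gordon} Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. GAFA Seminar (1988)
\bibitem{hu} Hu, L., Ni, S., Xiao, H., Wang, D.: High dimensional differentially private stochastic optimization with heavy-tailed data. PODS (2022)
\bibitem{lt} Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
\bibitem{lrss} Linder, E., Raskhodnikova, S., Smith, A., Steinke, T.: Privately evaluating untrusted black-box functions. STOC (2025)
\bibitem{liu} Liu, W., Mao, X., Zhang, X., Zhang, X.: Efficient sparse least absolute deviation regression with differential privacy. arXiv:2401.01294
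\bibitem{mbb} Maillard, A., Ben Arous, G., Biroli, G.: Landscape complexity for the empirical risk of generalized linear models. MSML (2020)
\bibitem{mt} McSherry, F., Talwar, K.: Mechanism design via differential privacy. FOCS (2007)
\bibitem{minty} Minty, G.J.: On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions. Bull. AMS (1970)
\bibitem{nrs} Nissim, K., Raskhodnikova, S., Smith, A.: Smooth sensitivity and sampling in private data analysis. STOC (2007)
\bibitem{rrst} Rogers, R., Roth, A., Smith, A., Thakkar, O.: Max-information, differential privacy, and post-selection hypothesis testing. FOCS (2016)
\bibitem{rv} Rudelson, M., Vershynin, R.: Small ball probabilities for linear images of high-dimensional distributions. IMRN (2015)
\bibitem{ss} Steinke, G.F., Steinke, T.: Privately estimating black-box statistics. COLT (2026)
\bibitem{toh} Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. COLT (2015)
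\bibitem{tian} Tian, X., Ding, M., Tao, T., Xiang, Z., Wang, D.: Differentially private sparse linear regression with heavy-tailed responses. arXiv:2506.06861
\bibitem{cv} The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
Let $D$ and $D'$ differ in record $i$. If $i\in A$, then $\check\beta(A)$ is the same for both. So if $W$ qualifies in the definition of ${\rm len}(v)$ for one dataset, then $W\cup\{i\}$ qualifies for the other. Hence ${\rm len}$ and ${\rm sc}$ have sensitivity at most $1$, and each draw is an $(\eps_0,0)$-DP exponential mechanism \cite{mt}. The $p$ draws together are $(p\eps_0,0)$-DP. By \cite{drv} they are also $(\eps_0\sqrt{2p\log(1/\delta)}+p\eps_0(e^{\eps_0}-1),\delta)$-DP. One of these two parameters is at most $\eps$. \qed
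\end{proof}

\section{Lemmas for Theorems~\ref{thm:upper}--\ref{thm:ls}}

There are three preparations. We first find the law of the data given the optimum. We then derive the growth of the loss, and finally the effect of random records.

The hypotheses of the theorems let us assume that $s$ exceeds any fixed constant. The constant $C_0$ is chosen large relative to the others. The sample size enters only up to a factor of two, so each lemma also applies to samples of size between $n/2$ and $n$. Write $\rho=\rho_\tau$ and
\[
F(b)=\sum_i\rho(\nu_i-x_i^\top b),\qquad m=n\tau,\qquad N=s+m.
\]

\begin{lemma}\label{lem:crude}
Let $\varrho=\sqrt{s\log(ed/s)/n}$. With probability at least $1-e^{-s}$, every $2s$-sparse $b$ with $\|b\|\ge C\varrho$ has $F(b)-F(0)\ge n\varrho\|b\|$.
\end{lemma}

\begin{proof}
The function $a\mapsto\E[\rho(\nu-a)-\rho(\nu)]$ is convex, with second derivative at least $2f_0$ on $[-3,3]$. Since $x^\top b$ is a centered Gaussian, $\E[F(b)-F(0)]\ge cn\|b\|^2$ for $\|b\|\le1$.

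Let $V$ be the largest deviation of $F(b)-F(0)$ from its mean over $2s$-sparse $b$ with $\|b\|\le a$. Symmetrization and contraction \cite[Theorem 4.12]{lt} give, for $g\sim N(0,I_d)$,
\[
\E e^{V^2/(64na^2)}\le\E\max_{|A|\le2s}e^{\|g_A\|^2/4}\le(ed/s)^{2s}2^s .
\]
So $V\le16an\varrho$ with probability at least $1-e^{-s}$. This proves the claim on the sphere of radius $a=C\varrho\le1$. Convexity extends it along rays. \qed
\end{proof}

On this event every fit is within $C\varrho$ of $\beta^*$. By Assumption~\ref{as:2} it is the unconstrained fit on the columns $S$. In the rest of this appendix we keep only those columns. Thus $X$ is an $n\times s$ Gaussian matrix and $\hat b$ minimizes $F$ over $\R^s$.

Let $r=\nu-X\hat b$. Optimality means that
\[
r=\tau u+e,\qquad X^\top u=0,
\]
where each $(u_i,e_i)$ lies on the curve $\{|u|\le1,\ e=0\}\cup\{|u|=1,\ ue\ge0\}$. Put
\[
Q=\{i:|u_i|<1\},\quad q=|Q|,\quad w_i=1-|u_i|,\quad T=\{i:2\le|r_i|\le3\}.
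\]
By the definition of $\rho$ and $X^\top u=0$, the excess loss is
\begin{equation}\label{eq:dual}
\begin{gathered}
\LL(\Delta):=F(\hat b+\Delta)-F(\hat b)=\sum_i\varphi_i(x_i^\top\Delta),\\
\varphi_i(a)=\max_{|u_i-v|\le1}\bigl\{v(a-e_i)-\tau v^2/2\bigr\}\ge0 .
\end{gathered}
\end{equation}
For $i\in Q$ we have $\varphi_i(a)\le a^2/(2\tau)$, and $\varphi_i(a)\le w_i|a|$ if $u_ia\le0$. For $i\notin Q$ we have $\varphi_i(a)=0$ if $|a|\le|e_i|$.

\subsection{The Data Given the Optimum}

Let $P$ be the projection onto $u^\perp$. Let $\mu_u$ be the law of a matrix with independent $N(0,P)$ columns.

\begin{lemma}\label{lem:law}
Almost surely $(\hat b,u,e)$ is unique and $q\ge s$. On the event $q<n$, the law of $(\hat b,u,e,X)$ is
\[
(2\pi\|u\|^2)^{-s/2}\,\tau^{q-s}\det(X_Q^\top X_Q)\prod_if(x_i^\top b+r_i)\ db\ d(u,e)\ \mu_u(dX),
\]
where $d(u,e)$ is the product of arc lengths and $0^0=1$.
\end{lemma}

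\begin{proof}
The map $(b,u,e,X)\mapsto(X,Xb+\tau u+e)$ sends $\{X^\top u=0\}$ onto the space of data $(X,\nu)$. The part $u=0$ has a null image. Where $u_l\ne0$, the row $x_l$ is a smooth function of the other variables. So each smooth piece of the domain has dimension $ns+n$, or less if some $(u_i,e_i)$ is a corner of the curve. Pieces of the latter kind have null images.

On a full-dimensional piece with $q<n$, eliminate a row $x_l$ with $l\notin Q$. The other rows pass through unchanged, and $e_{Q^c}$ only shifts $\nu_{Q^c}$. The Jacobian is therefore that of $(u_Q,b)\mapsto(\nu_Q,x_l)$, namely
\[
\left|\det\begin{pmatrix}\tau I_q&X_Q\\X_Q^\top&0\end{pmatrix}\right|.
\]
This equals $\tau^{q-s}\det(X_Q^\top X_Q)$ if $q\ge s$, and $0$ otherwise. Pieces with zero Jacobian have null images. So almost surely every solution has $q\ge s$, with equality if $\tau=0$.

By \eqref{eq:dual}, $\LL(\Delta)=0$ forces $X_Q\Delta=0$, so $\hat b$ is unique. The residuals determine $(u,e)$, with the help of $X^\top u=0$ if $\tau=0$. Finally, the Gaussian density of $X$ times $\prod_{i\ne l}dx_i$ equals $(2\pi\|u\|^2)^{-s/2}\mu_u(dX)$. The area formula gives the claim. \qed
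\end{proof}

Rotate $\R^s$ so that $\hat b=(\alpha,0,\dots,0)$ with $\alpha=\|\hat b\|$. Write $X=[\xi,Y]$, where $\xi$ is the first column. Let $g=(g_1,g')\sim N(0,I_s)$ be independent of the data, and let $Z$ be an $n\times(s-1)$ standard Gaussian matrix.

\begin{lemma}\label{lem:transfer}
Condition on $(\alpha,u,e,\xi)$ with $|T|\ge cn$. An event about $(Y,g)$ that has probability $\eta$ when $Y=PZ$ has conditional probability at most $Cs\sqrt\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:law}, the conditional law of $Y$ is that of $PZ$ reweighted by $\det(X_Q^\top X_Q)=\|\xi_Q\|^2\det(\tilde Y^\top\tilde Y)$. Here $\tilde Y$ is the projection of $Y_Q$ onto $\xi_Q^\perp$, viewed as a $(q-1)\times(s-1)$ matrix. When $Y=PZ$, its columns are independent $N(0,I-vv^\top)$, where $\|v\|^2\le\|u_Q\|^2/\|u\|^2\le1-c$.

By the Cauchy--Binet formula, $\det(\tilde Y^\top\tilde Y)$ lies between $c$ and $1$ times the Gram determinant of a standard Gaussian matrix. The latter is a product of independent $\chi^2_l$ variables with $q-s<l<q$. Its mean is $s!\binom qs/q$. Its second moment exceeds its squared mean by the factor $\prod_l(1+2/l)\le s^2$. Now apply the Cauchy--Schwarz inequality. \qed
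\end{proof}

For $G\sim N(0,1)$ let $\Psi(x)=\E[e^{G^2/4}\one\{2|G|>x\}]$. This function is bounded and integrable on $[0,\infty)$.

\begin{lemma}\label{lem:reg}
Fix $s^{3/5}\le\ell\le s/2$, $0<t\le s$ and $0<\gamma\le s/N$. With probability at least $1-Ce^{-c\ell^2/s}$:
\begin{itemize}
\item[(R1)] $|T|\ge cn$, $\ cm-\ell\le q-s\le Cm+\ell$, and $\|\xi_Q\|^2\le CN$.
\item[(R2)] The set $Q_1=\{i\in Q:w_i\ge\frac12,\ 1\le\xi_i\le2\}$ has at least $cN$ elements.
\item[(R3)] $\sum_{i\in Q}\Psi(w_i/\gamma)\le C\gamma N+\ell$, and at least $c\gamma N-\ell$ indices in $Q$ have $w_i\le\gamma$.
\item[(R4)] $\sum_{i\notin Q}\Psi(n|e_i|/t)\le Ct+\ell$, and at least $ct-\ell$ indices outside $Q$ have $|e_i|\le t/n$ and $|\xi_i|\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a preliminary event.} Draw an independent $\chi$ with $\chi^2\sim\chi^2_s$. Set
\[
\kappa=\chi/\|u\|,\qquad\lambda=\alpha\kappa,\qquad z=(\tau+\lambda)u+e.
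\]
Given $\lambda$, the vector $z$ determines $(u,e)$, and $Q=\{i:|z_i|<\tau+\lambda\}$.

The following facts hold with probability $1-Ce^{-cs}$. By Lemma~\ref{lem:crude} with $d=s$, we have $\alpha\le C\sqrt{s/n}\le1/8$. Since $\|X\|_{\rm op}\le3\sqrt n$, at most $Cs$ indices have $|x_i^\top\hat b|>1/4$. At least $f_0n/2$ indices have $|\nu_i|\in[9/4,11/4]$. Hence $|T|\ge cn$ and $\|u\|^2\asymp n$. Also $\chi\asymp\sqrt s$, so $\kappa\asymp\sqrt{s/n}$, $\kappa\le1$ and $\lambda\le Cs/n$. Call this event $\mathcal E$.

\emph{Step 2: comparison with a product law.} In Lemma~\ref{lem:law}, pass to polar coordinates in $b$ and integrate out $Y$. By the proof of Lemma~\ref{lem:transfer}, the determinant contributes at most $\|\xi_Q\|^2s!\binom qs/q$. Multiply by the density of $\kappa$, which is
\[
\|u\|^s\kappa^{s-1}e^{-\kappa^2\|u\|^2/2}\big/\bigl(2^{s/2-1}\Gamma(s/2)\bigr).
\]
The powers of $\|u\|$ cancel. Since $\xi\perp u$, we have $\|\xi\|^2+\kappa^2\|u\|^2=\|\xi-\kappa u\|^2$. Also $d(u,e)=(\tau+\lambda)^{-q}dz$. So the density of $(\lambda,\kappa,z,\xi)$ is at most
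\begin{equation}\label{eq:prod}
2s^{3/2}\,\Pi(q)\,\frac{\|\xi_Q\|^2}{q}\prod_i\phi(\xi_i-\kappa u_i)\,f\bigl(z_i+\alpha(\xi_i-\kappa u_i)\bigr)
\end{equation}
with respect to $\frac{d\lambda\,d\kappa}{\lambda\kappa}\,dz\,d\xi$. Here $d\xi$ is Lebesgue measure on $u^\perp$, $\phi$ is the standard normal density, and $\Pi(q)=\binom qs\lambda^s\tau^{q-s}(\tau+\lambda)^{-q}$. The constant comes from the duplication formula:
\[
\frac{2\pi^{s/2}\,s!}{(2\pi)^{(s-1)/2}\,2^{s/2-1}\,\Gamma(s/2)^2}=2s\,\E\chi\le2s^{3/2}.
\]

Each factor of the product in \eqref{eq:prod} is a probability density for $(z_i,\xi_i)$ on $\R^2$. Let $\E_{\lambda,\kappa}$ refer to independent pairs with this density. Under this law, $z_i$ has density at most $f_1$, and at least $f_0/2$ on $[-3.5,3.5]$. Given $z_i$ in that interval, $\xi_i$ has density at most $C\phi(\cdot-\kappa u_i)$, and at least $c$ on $[-2,2]$.

Now integrate out $\xi_T$ along the hyperplane $u^\perp$. This yields $\|u\|$ times a value of the conditional density of $\sum_{i\in T}u_i\xi_i$ given $z$. A sum of $|T|$ independent variables with densities at most $C$ has density at most $C\sqrt{2/|T|}$ \cite[Theorem 1.2]{rv}. So this factor is bounded. For any event $O$ determined by $(\lambda,z,\xi_{T^c})$, we obtain
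\begin{equation}\label{eq:dom}
\Pr[O\cap\mathcal E]\le Cs^{3/2}\iint\E_{\lambda,\kappa}\Bigl[\Pi(q)\frac{\|\xi_Q\|^2}{q}\one_O\Bigr]\frac{d\lambda\,d\kappa}{\lambda\kappa},
\end{equation}
where $(\lambda,\kappa)$ ranges over the values allowed by $\mathcal E$. Given $z$, the factor $\|\xi_Q\|^2/q$ has a bounded second moment.

\emph{Step 3: concentration.} We have $\E_{\lambda,\kappa}\Pi(q)\le\binom ns(2f_1\lambda)^s\le(Cn\lambda/s)^s$. So the range $\lambda\le cs/n$ contributes at most $Cs^{3/2}e^{-s}$ to \eqref{eq:dom}. The remaining range has bounded measure, and on it $\lambda\asymp s/n$ and $n(\tau+\lambda)\asymp N$.

The weight $\Pi(q)$ is the probability that a binomial variable with mean $q\lambda/(\tau+\lambda)$ equals $s$. It is at most $2e^{-c\ell^2/s}$ unless this mean is within $\ell$ of $s$. In the latter case $|q-s-s\tau/\lambda|\le\ell(1+\tau/\lambda)$, which gives the bounds on $q$.

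Next, $\E_{\lambda,\kappa}e^{\|\xi_Q\|^2/4}\le e^{CN}$, which gives the bound on $\|\xi_Q\|^2$. The quantities in (R2), (R3) and (R4) are sums of bounded nonnegative i.i.d.\ terms, with means of order $N$, $\gamma N$ and $t$. The last two orders are at most $s$. By Bernstein's inequality, each claim fails with probability at most $Ce^{-c\ell^2/s}$ under the product law. Insert these bounds in \eqref{eq:dom} using Cauchy--Schwarz. The factor $s^{3/2}$ is absorbed because $\ell^2/s\ge s^{1/5}$. \qed
\end{proof}

\subsection{Growth of the Loss}

\begin{lemma}[Gordon \cite{gordon}; Theorem 3 of \cite{toh}]
Let $Z$, $G$, $G'$ be a standard Gaussian matrix and vectors, all independent. Let $U,V$ be compact and let $\psi$ be continuous. Put
\begin{align*}
\mathsf P&=\min_{x\in U}\max_{v\in V}\ \ip v{Zx}+\psi(v),\\
\mathsf A&=\min_{x\in U}\max_{v\in V}\ \|x\|\ip Gv+\|v\|\ip{G'}x+\psi(v).
\end{align*}
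Then $\Pr[\mathsf P<\theta]\le2\Pr[\mathsf A\le\theta]$. If $U,V$ are convex and $\psi$ is concave, then also $\Pr[\mathsf P>\theta]\le2\Pr[\mathsf A\ge\theta]$.
\end{lemma}

We use two consequences. In the second, $\mathcal K$ is closed and convex.
\begin{align}
\Pr\Bigl[\min_{\|x\|=1}\max_{v\in V}\ip v{Zx}<\theta\Bigr]&\le2\Pr\Bigl[\max_{v\in V}\bigl(\ip Gv-\|v\|\|G'\|\bigr)\le\theta\Bigr],\label{eq:G1}\\
\Pr\bigl[Zx\notin\mathcal K\text{ for all }\|x\|\le1\bigr]&\le2\Pr\bigl[{\rm dist}(G,\mathcal K)\ge\|G'\|\bigr].\label{eq:G2}
\end{align}
For \eqref{eq:G2} with compact $\mathcal K$, let $U,V$ be unit balls and let $-\psi$ be the support function of $\mathcal K$. Take $x=-G'/\|G'\|$ in $\mathsf A$ and let $\theta\downarrow0$. The general case follows by exhaustion.

\begin{lemma}\label{lem:cert}
Fix $s^{3/5}\le\ell\le s/2$, $0\le t\le s$, $0<\gamma\le s/(4N)$ and $\ell N/s\le a\le N$. With probability at least $1-Ce^{-c\ell^2/s}$, all $\Delta=(\Delta_1,\Delta')$ satisfy
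\begin{align*}
\LL(\Delta)/\gamma\ge{}&\sqrt a\,|\ip g\Delta|+\bigl[c(m+t)-C(a+\gamma N)\bigr]\|\Delta'\|\\
&+\bigl[c\sqrt{aN}-C(a+t)\bigr]|\Delta_1|-C(\gamma mN+t^2)/n .
\end{align*}
\end{lemma}

\begin{proof}
Condition on a configuration satisfying Lemma~\ref{lem:reg}, ignoring (R4) if $t=0$. By Lemma~\ref{lem:transfer} we may take $Y=PZ$. Each random estimate below fails with probability at most $Ce^{-c\ell^2/s}$, because $a^2/N\ge\ell^2/s$.

Fix signs $\varsigma,\varsigma'$. Let $V$ be the set of $v\in\R^n$ with
\[
\|u-\gamma v\|_\infty\le1,\quad\ip ve\le\frac{t^2}n,\quad\|v\|^2\le CN,\quad\varsigma\ip v\xi\ge c\sqrt{aN}-2t-a.
\]
By \eqref{eq:dual}, every $v\in V$ gives
\begin{equation}\label{eq:cert}
\LL(\Delta)/\gamma\ge\ip v\xi\Delta_1+\ip{Pv}{Z\Delta'}-C(\gamma mN+t^2)/n.
\end{equation}
Append $g'$ to $Z$ as row $0$. We apply \eqref{eq:G1} to the set $\{(\varsigma'\sqrt a,Pv):v\in V\}$, with Gaussian vector $(G_0,G)$.

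Let $U$ consist of between $ct-\ell$ and $t$ of the indices counted in (R4). Define
\[
v_i=\begin{cases}
G_i\one\{2\gamma|G_i|\le w_i\}+\varsigma\sqrt{a/N}\,\one\{i\in Q_1\},&i\in Q,\\
G_i\one\{0\le u_iG_i\le1\},&i\in U,\\
0,&\text{otherwise.}
\end{cases}
\]
The first two constraints of $V$ always hold, since $\gamma\le1/4$. The third holds since $q+t\le CN$. For the fourth, the shift on $Q_1$ contributes at least $c\sqrt{aN}$, and $U$ contributes at least $-2t$. The rest is a centered sub-Gaussian sum with variance proxy $C\|\xi_Q\|^2\le CN$, so it is at least $-a$. Thus $v\in V$.

Bernstein's inequality, (R1) and (R3) give
\begin{align*}
2\ip Gv-\|v\|^2&\ge q-4\sum_{i\in Q}\Psi(w_i/\gamma)-\frac{aq}N+c|U|-a\\
&\ge s+c(m+t)-C(a+\gamma N).
\end{align*}
Put $\bar R=\|G'\|+|G_0|+|\ip Gu|/\|u\|$. Gaussian concentration gives $\bar R^2\le s+\ell$. So the maximum on the right of \eqref{eq:G1} is at least
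\begin{align*}
\ip Gv-\bar R\sqrt{\|v\|^2+a}&\ge\tfrac12\bigl(2\ip Gv-\|v\|^2-a-\bar R^2\bigr)\\
&\ge c(m+t)-C(a+\gamma N).
\end{align*}
Hence for every $\Delta'$, some $v\in V$ has
\[
\ip{Pv}{Z\Delta'}\ge-\varsigma'\sqrt a\ip{g'}{\Delta'}+\bigl[c(m+t)-C(a+\gamma N)\bigr]\|\Delta'\|.
\]
Take a union bound over the signs. Use $\varsigma=\sign\Delta_1$ and $\varsigma'=-\sign\ip{g'}{\Delta'}$ in \eqref{eq:cert}. The bound $|g_1|\le\sqrt a$ completes the proof. \qed
\end{proof}

For a scale $t>0$ define
\[
k=\min\{m+t,s\},\qquad\sigma=\frac{t\sqrt k}s,\qquad H=\frac{tk}s,\qquad E=\frac{Ht}n=\frac{s\sigma^2}n.
\]
Multiplying $t$ by $L\ge1$ multiplies $\sigma$ and $H$ by factors between $L$ and $L^2$. Note also that $k/(2s)\le(m+t)/N\le k/s$ for $t\le s$.

\begin{lemma}\label{lem:geo}
Fix $M\ge1$ and $0<t\le c_0s$ with $k\ge s^{5/8}$. With probability at least $1-Ce^{-ck^2/s}$:
\begin{itemize}
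\item[(a)] $\LL(\Delta)\ge c\,(H\|\Delta\|+\sigma|\ip g\Delta|)$ whenever $\|\Delta\|\ge Ct/n$.
\item[(b)] Some $\Delta\perp\hat b$ has $\|\Delta\|\le t/n$, $\ \LL(\Delta)\le CE$ and $\sigma\ip g\Delta=E/2$.
\item[(c)] $M\sigma|\ip g\Delta|\le\LL(\Delta)+CM^2H\|\Delta\|+E$ for all $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\|g\|\le2\sqrt s$.

(a) Use Lemma~\ref{lem:cert} with $\gamma=c't/N$, $a=c'(m+t)$ and $\ell=c'k/2$. We have $m+t\le N$ and $t\le\sqrt{c_0(m+t)N}$. So both brackets are at least $c(m+t)$ if $c'$, and then $c_0$, are small. The last term has size at most $Ct(m+t)/n$, which is absorbed when $\|\Delta\|\ge Ct/n$. Now $\gamma(m+t)\ge cH$. If $m\le s$, then also $\gamma\sqrt a\ge c\sigma$. If $m>s$, then $\sigma|\ip g\Delta|\le2H\|\Delta\|$.

(b) Let $C_2\ge2$ be a large constant, and require $c_0\le1/C_2$. Let $\ell=c_*k$ for a small constant $c_*$. Put
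\[
\gamma=C_2t/N,\qquad\eta=\min\{1,C_2m/N\},\qquad\theta=t/n.
\]
Condition as in Lemma~\ref{lem:cert} and take $Y=PZ$. Define
\[
\mathcal K=\Bigl\{(z_0,z):\ z_0\ge\tfrac12\sqrt k,\ \ z\perp u,\ \ \sum_i\varphi_i(\theta z_i)\le CC_2^2E\Bigr\}.
\]
Suppose $\|x\|\le1$ and $(\ip{g'}x,Zx)\in\mathcal K$. Then $PZx=Zx$, and a multiple of $(0,\theta x)$ by a factor in $(0,1]$ proves (b). By \eqref{eq:G2}, it suffices to find a point of $\mathcal K$ at distance less than $\|G'\|$ from $(G_0,G)$. Again each random estimate fails with probability at most $Ce^{-c\ell^2/s}$.

By (R3), choose $Q_2\subseteq\{i\in Q:w_i\le\gamma\}$ with $cC_2t-\ell\le|Q_2|\le C_2t$. Let
\[
z_i=\begin{cases}
G_i,&i\in Q_2\text{ and }u_iG_i\le0,\\
\eta G_i,&\text{other }i\in Q,\\
G_i\one\{2\theta|G_i|\le|e_i|\},&i\notin Q.
\end{cases}
\]
We have $\|G_Q\|^2\le CN$ and $\sum_{i\in Q_2}|G_i|\le C_2t+\ell$. The bounds after \eqref{eq:dual} give
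\[
\sum_i\varphi_i(\theta z_i)\le\frac{CN\theta^2\eta^2}\tau+\gamma\theta(C_2t+\ell)\le CC_2^2E,
\]
where the first term is absent if $\tau=0$.

By (R4), $\E\exp\bigl(\frac14\sum_{i\notin Q}(G_i-z_i)^2\bigr)\le e^{Ct+\ell}$. So this sum is at most $C(t+\ell)$. If $\eta=1$, it follows that $\|G-z\|^2\le s/4$ for small $c_0$ and $c_*$. If $\eta<1$, then $N\le2s$, and the sum over $Q$ has mean
\[
(1-\eta)^2(q-|Q_2|/2)\le q-|Q_2|/2-\eta q/2.
\]
Bernstein's inequality and (R1) then give
\[
\|G-z\|^2\le s+C(m+t+\ell)-cC_2(m+t)\le s-k
\]
for large $C_2$. In both cases $\|G-z\|^2+k/4\le s-k/2$.

It remains to make $z$ orthogonal to $u$. Outside $Q_2$ the $z_i$ are symmetric, so $|\ip uz|\le\ell\sqrt{n/s}+C_2t+\ell$. Subtract $\ip uz u_i/|T|$ from $z_i$ for each $i\in T$. This correction has norm at most
\[
C\ell/\sqrt s+CC_2k/\sqrt n\le k/(8\sqrt s),
\]
and its entries have size at most $1$. It adds no cost, since $|e_i|\ge1$ on $T$ and $\theta\le1/2$. With $z_0=\sqrt k/2$ we obtain a point of $\mathcal K$ at distance at most
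\[
\sqrt{s-k/2}+\frac k{8\sqrt s}+|G_0|\le\sqrt s-\frac k{8\sqrt s}+|G_0|.
\]
This is less than $\|G'\|$ by Gaussian concentration.

(c) Let $C_3$ be a large constant and put $a=C_3^2M^2k$. If $a\ge s$, then $M\sigma\|g\|\le2C_3M^2H$ and we are done. Otherwise $N\le2s$. Use Lemma~\ref{lem:cert} with this $a$, with $\gamma=t/(C_3s)$ and $\ell=k/2$, and with its parameter $t$ set to $0$. Then $\gamma\sqrt a=M\sigma$, $\ \gamma(a+\gamma N)\le CC_3M^2H$, and $C\gamma^2mN/n\le E$. \qed
\end{proof}

\subsection{Random Records}

Let $t_j$ be the scale at which $\sigma=\sqrt j$. For $j\le s$, solving $t^2k=s^2j$ gives
\begin{equation}\label{eq:tj}
t_j\asymp\sqrt{sj}\,\omega_\tau(j),\qquad t_j\le(s^2j)^{1/3}\le k,\qquad H=\sqrt{jk},\qquad E=sj/n.
\end{equation}
Write ${\rm err}_j$ for a bound of the form $C\exp(-c(sj^2)^{1/3})$. For $j\le cs$, Lemma~\ref{lem:geo} applies at constant multiples of $t_j$ and fails with probability at most ${\rm err}_j$.

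\begin{lemma}\label{lem:res}
Let $1\le j\le cs$. Let $D_0,B,B'$ be independent samples of sizes $n-j$, $j$ and $j$. Let $b_0,b,b'$ be the minimizers for $D_0$, $D_0\cup B$ and $D_0\cup B'$.
\begin{itemize}
\item[(i)] $\|b-b_0\|\le Ct_j/n$ with probability at least $1-{\rm err}_j$.
\item[(ii)] $\|b-b'\|\ge ct_j/n$ with probability at least $1-2e^{-24j}$.
\end{itemize}
\end{lemma}

\begin{proof}
Evaluate $k,\sigma,H,E$ at $t_j$. Let $F_B$ be the loss on $B$ and let $\LL$ be the excess loss of $D_0$. Unless stated otherwise, each estimate fails with probability at most ${\rm err}_j$.

(i) Condition on $D_0$, and for $i\in B$ on $\nu_i$ and on the component $\xi_i$ of $x_i$ along $b_0$. This fixes $r_i=\nu_i-x_i^\top b_0$. Choose $\psi_i\in\partial\rho(r_i)$. On $b_0^\perp$, the vector $\sum_{i\in B}\psi_ix_i$ agrees with $\|\psi\|g$ for a standard Gaussian $g$ independent of $D_0$. Along $b_0$, the two differ by at most $\sqrt j(\|\xi_B\|+|g_1|)\le C\sqrt{jk}$. By convexity, for all $\Delta$,
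\begin{equation}\label{eq:sub}
F_B(b_0)-F_B(b_0+\Delta)\le\sigma|\ip g\Delta|+CH\|\Delta\|.
\end{equation}
At $\Delta=b-b_0$ the left side is at least $\LL(\Delta)$. So Lemma~\ref{lem:geo}(a), at a large multiple of $t_j$, gives (i). Inserting Lemma~\ref{lem:geo}(c) with $M=2$ in \eqref{eq:sub} then gives
\begin{equation}\label{eq:energy}
\LL(b-b_0)\le F_B(b_0)-F_B(b)\le CE.
\end{equation}

(ii) A centered Gaussian vector in $\R^j$ with covariance at most $(Ct_j/n)^2I$ has $\ell_1$ norm at most
\[
C\sqrt j\,(sj^2)^{1/6}\,t_j/n\le C(j/s)^{1/6}E.
\]
Call such a quantity \emph{negligible}. Since $j\le cs$, it is as small a multiple of $E$ as we wish.

We first show that $F_B(b_0)-F_B(b)\ge cE$. Let $B_1=\{i\in B:|r_i|\ge2\vartheta\}$. For a small constant $\vartheta\le1$,
\[
\Pr[|B_1|<j/2]\le2^j(4f_1\vartheta)^{j/2}\le e^{-24j}.
\]
Assume $|B_1|\ge j/2$ and condition as in (i). Let $\tilde g$ be a standard Gaussian vector that agrees with $|B_1|^{-1/2}\sum_{i\in B_1}\sign(r_i)x_i$ on $b_0^\perp$. Apply Lemma~\ref{lem:geo}(b) to $\tilde g$ at the scale where $\sigma$ equals $c'\sqrt j$. Take the shortest $\Delta$ it provides. Then $\LL(\Delta)\le Cc'^2E$ and $\ip{\tilde g}\Delta=c'E/(2\sqrt j)$.

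Given $\tilde g$ as well, the vector $(x_i^\top\Delta)_{i\in B}$ is Gaussian with covariance at most $\|\Delta\|^2I$. Its mean is $a\sign(r_i)$ on $B_1$ and zero elsewhere, where
\[
a=\frac{c'E}{2\sqrt{j|B_1|}}\le\frac sn\le\vartheta.
\]
Since $\rho'\ge\vartheta$ on $[\vartheta,\infty)$, this mean lowers $F_B$ by at least $\vartheta a|B_1|\ge\vartheta c'E/3$. The fluctuation changes $F_B$ negligibly. By the optimality of $b$, for small $c'$,
\[
F_B(b_0)-F_B(b)\ge F_B(b_0)-F_B(b_0+\Delta)-\LL(\Delta)\ge cE.
\]

Next, $b'-b_0$ is independent of $B$. So by (i), $F_B(b')-F_B(b_0)$ is negligible, and likewise $F_{B'}(b)-F_{B'}(b_0)$. Let $\LL'$ be the excess loss of $D_0\cup B'$. Using \eqref{eq:energy} for both batches, we get
\[
F_B(b')-F_B(b)\ge cE,\qquad\LL'(b-b')\le CE.
\]
Apply \eqref{eq:sub} and Lemma~\ref{lem:geo}(c) with $D_0\cup B'$ in place of $D_0$. This gives
\[
cE\le CE/M+CMH\|b-b'\|.
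\]
For a large constant $M$ we conclude that $\|b-b'\|\ge cE/H=ct_j/n$. Finally, ${\rm err}_j\le e^{-24j}$ when $j\le cs$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:smooth}
If $D$ is stable and $d_H(D,D_1)\le J\le R/2$, then
\[
\|\tilde b(D)-b(D)\|\le2\Lambda,\qquad\|\tilde b(D)-\tilde b(D_1)\|^2\le32\Lambda^2J/R.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the family of stable datasets within distance $2R$ of $D$. Let $\mathcal B$ be the ball of radius $2\Lambda$ about $b(D)$. Each $D'\in\mathcal D$ coincides with $D$ after the differing records are deleted, so $b(D')\in\mathcal B$. Both $\Phi_D$ and $\Phi_{D_1}$ involve only members of $\mathcal D$. Projection onto $\mathcal B$ increases neither function, so both minimizers lie in $\mathcal B$.

For $v\in\mathcal B$, the term $D'=D$ is at least $-16\Lambda^2$ in either supremum. A member of $\mathcal D$ at distance more than $R$ would give a term below $16\Lambda^2-32\Lambda^2$. So on $\mathcal B$ both suprema may be taken over all of $\mathcal D$. Hence $|\Phi_D-\Phi_{D_1}|\le32\Lambda^2J/R$ on $\mathcal B$.

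Each function is $\|v\|^2$ plus a convex function. For their minimizers $v$ and $v_1$, this gives
\[
2\|v-v_1\|^2\le\Phi_D(v_1)-\Phi_D(v)+\Phi_{D_1}(v)-\Phi_{D_1}(v_1)\le64\Lambda^2J/R.
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The parameters satisfy $p/\eps^2\le R\le Cp\eps^{-2}\log^4n\le cs/\log^3n$. By Lemma~\ref{lem:crude} and a union bound, the fits of $D$ and of all $D_{-A}$ with $|A|=J$ select $S$, except with probability $C/n$. On this event the algorithm uses only the columns $S$. It therefore suffices to bound the errors for the dataset restricted to $S$, without conditioning.

For $j\le2R$ we have $n^j{\rm err}_j\le n^{-2j}$. By Lemma~\ref{lem:res}(i) and \eqref{eq:tj}, $D$ is stable except with probability $C/n$.

For an orthogonal $s\times s$ matrix $O$, consider the bijection of records
\begin{equation}\label{eq:rot}
(x,y)\mapsto\bigl(Ox,\ y+(Ox-x)^\top\beta_S^*\bigr).
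\end{equation}
It fixes $(0,0)$ and preserves the data distribution. It moves every fit by the isometry $v\mapsto\beta_S^*+O(v-\beta_S^*)$. So it preserves stability, and it moves the minimizer of $\Phi_D$ by the same isometry. Given that $D$ is stable, each of $\tilde b(D)-b(D)$ and $\tilde b(D_{-A})-\tilde b(D)$ therefore has a rotation-invariant law.

A uniform unit vector $\theta\in\R^s$ satisfies $\Pr[|\theta_l|>x]\le2e^{-sx^2/2}$. Combine this with Lemma~\ref{lem:smooth} and a union bound over $l\in I\cap S$ and $|A|=J$. Except with probability $2/n$,
\[
|\tilde b_l(D_{-A})-\tilde b_l(D)|\le\Lambda\sqrt{\frac{32J}R}\sqrt{\frac{6J\log n}s}\le\frac{14\Lambda}{\sqrt s}.
\]
By Markov's inequality, the coordinates $I\cap S$ of $\tilde b(D)-b(D)$ have norm at most $20\Lambda\sqrt{p/s}$ with probability $0.99$. All candidates lie in $[-2n,2n]$, so rounding changes each entry by at most $1/n$. Outside $S$ they are zero, as is the fit.

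Fix $l\in I$. We have ${\rm len}(v)=J+1$ for $v<\min_A\check\beta_l(A)$, and ${\rm len}(v)=0$ for $v\ge\max_A\check\beta_l(A)$. So every grid point outside the range of the candidates has score $J+1$. The smallest grid point with ${\rm len}(v)\le(J+1)/2$ has score at most $(J+1)/2$. The draw thus misses the range with probability at most $|\mathcal Y|e^{-\eps_0J/4}\le5n^{-3}$.

Altogether, with probability at least $0.99-C/n$, the error is at most
\[
C\Lambda\sqrt{\frac ps}+\frac{\sqrt p}n\le C\frac{\sqrt{pR}}n\,\omega_\tau(R)\le C\frac{p\log^2n}{n\eps}\,\omega_\tau(p/\eps^2).
\]
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The next lemma is a variant of the max-information bound of \cite{rrst}.

\begin{lemma}\label{lem:info}
Let $\mathcal M$ be $(\eps,\delta)$-DP with countable range and $\eps\le1$. Let $B,B'$ be independent tuples of $j$ i.i.d.\ records. For every event $O$,
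\[
\Pr[(B,\mathcal M(B))\in O]\le e^{3j\eps^2/2}\Pr[(B,\mathcal M(B'))\in O]^{1/2}+2j\delta.
\]
\end{lemma}

\begin{proof}
Let $P_i(o)$ be the probability of output $o$ given the first $i$ records. Let $\E_i$ average over record $i$. Privacy gives
\[
\sum_o(P_i-e^\eps P_{i-1})_+\le\delta,\qquad\sum_o(e^{-\eps}P_{i-1}-P_i)_+\le\delta.
\]
Put $L_i=\min\{P_i/P_{i-1},e^\eps\}$, with $L_i=1$ if $P_{i-1}=0$. Put $\eta_i=\E_i(e^{-\eps}-L_i)_+$ and $W_i=\prod_{l\le i}L_l/(1+\eta_l)$. Then $P_0W_i\le P_i$ and $\E_iL_i\le1$. Therefore
\[
\E\sum_oP_0(W_{i-1}-W_i)\le\E\sum_oP_{i-1}(1-\E_iL_i+\eta_i)\le2\delta,
\]
and so $\E\sum_o(P_j-P_0W_j)\le2j\delta$.

Also $(L_i-1)^2\le3\eps^2+2(e^{-\eps}-L_i)_+$. This gives $\E_iL_i^2\le1+3\eps^2+2\eta_i$, hence $\E W_j^2\le e^{3j\eps^2}$ for each $o$. The left side of the claim is at most $2j\delta+\E\sum_oP_0W_j\one_O$. Apply the Cauchy--Schwarz inequality. \qed
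\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take $j=\lceil p/\eps^2\rceil$ and use the notation of Lemma~\ref{lem:res}, with $D=D_0\cup B$. By \eqref{eq:rot}, the direction $\theta$ of $b-b'$ is uniform and independent of its length. For $x<1$ we have $\Pr[\|\theta_I\|^2\le xp/s]\le(ex)^{p/2}$ \cite[Lemma 2.2]{dg}. So by Lemma~\ref{lem:res}(ii), for $a=c\sqrt{p/s}\,t_j/n$,
\[
\Pr[\|b_I-b_I'\|\le4a]\le3e^{-24p}.
\]

Subtract $\beta_I^*$ from the output of $\mathcal M$, and round it to a countable grid with error at most $a$. Given $D_0$, the vectors $b$ and $b'$ are i.i.d. So every fixed point $o$ satisfies
\[
\Pr[\|b_I-o\|\le2a\mid D_0]^2\le\Pr[\|b_I-b_I'\|\le4a\mid D_0].
\]
Apply Lemma~\ref{lem:info} given $D_0$, noting that $j\eps^2\le2p$. Then average over $D_0$ with Jensen's inequality. By Lemma~\ref{lem:crude}, $\hat\beta_I=\beta_I^*+b_I$ except with probability $e^{-s}$. We obtain
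\[
\Pr[\|\mathcal M(D)-\hat\beta_I(D)\|\le a]\le e^{3p}(3e^{-24p})^{1/4}+2j\delta+e^{-s}\le0.1.
\]
By \eqref{eq:tj}, $a\asymp\frac p{n\eps}\omega_\tau(p/\eps^2)$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
Let $t_*$ be the scale at which $H=h$. Solving $tk=sh$ gives
\[
t_*\asymp h\bigl(1+\min\{\sqrt{s/h},\ s/m\}\bigr),\qquad k^2\ge sh\ge s^{3/2}.
\]
So Lemma~\ref{lem:geo} applies at constant multiples of $t_*$. It fails with probability at most $Ce^{-ch}$. This is at most $C/n$, because $K\le c\sqrt s$ makes $h$ at least a large multiple of $K^2\ge4\log n$. All entries of the design lie in $[-K,K]$ except with probability $2/n$.

\emph{Upper bound.} Replacing $j$ records adds to $F$ a function that is $3h$-Lipschitz along $2s$-sparse directions. Since $3h<s\le n\varrho$, Lemma~\ref{lem:crude} shows that every new fit is within $C\varrho$ of $\beta^*$ and is supported on $S$. Its displacement $\Delta$ therefore satisfies $\LL(\Delta)\le3h\|\Delta\|$. Lemma~\ref{lem:geo}(a), at a large multiple of $t_*$, gives $\|\Delta\|\le Ct_*/n$.

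\emph{Lower bound.} Let $D_0=D_{-[j]}$, with excess loss $\LL$. Take the scale $t\asymp t_*$ at which $H=c'h$, for a small constant $c'$. Insert the vector from Lemma~\ref{lem:geo}(b) in part (c), with a large constant $M$. This gives $E\le CH\|\Delta\|$. Thus some $\Delta$ satisfies
\[
ct/n\le\|\Delta\|\le t/n,\qquad\LL(\Delta)\le Cc'h\|\Delta\|\le h\|\Delta\|/4.
\]
An independent uniform rotation as in \eqref{eq:rot} preserves the law of $D_0$ and rotates the set of such vectors. So, except with probability $Ce^{-cs}$, one of them also has $\|\Delta\|_1\ge\sqrt s\|\Delta\|/2$.

Fill the $j$ deleted positions with the record whose covariate is $K\sign(\Delta)$ on $S$ and zero elsewhere. Choose its response so large that its loss is linear on the unit ball about $\beta^*$. On $S$, within that ball, the new objective is $\LL(\cdot)-\ip v\cdot$ plus a constant, where $v=jK\sign(\Delta)$. We have $\|v\|\le h$ and $\ip v\Delta\ge h\|\Delta\|/2$. So the displacement $\Delta^*$ of any new fit from the fit of $D_0$ satisfies
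\[
h\|\Delta^*\|\ge\ip v{\Delta^*}-\LL(\Delta^*)\ge\ip v\Delta-\LL(\Delta)\ge h\|\Delta\|/4.
\]
Both $D_0$ and the new dataset arise from $D$ by $j$ permitted replacements. Hence ${\rm LS}_j(D)\ge\|\Delta^*\|/2\ge ct_*/n$. \qed
\end{proof}

\end{document}
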